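# Beyond the global weight budget in dynamic $e$-closure: overlapping evidence windows and a matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses keep arriving and their $e$-processes keep evolving, the admissible coherent pointwise mergers of de Heide (2026) must divide one summable weight sequence among all hypotheses. At a linear discovery rate this costs a logarithmic factor in evidence. We study how much of this cost an arbitrary procedure can avoid under the same assumptions: deterministic arrivals, global $e$-processes equal to one before arrival, and arbitrary dependence.

The *window* of hypothesis $i$ runs from its arrival until its process reaches a prescribed threshold $c_i$. Take a discovery rate $\pi<(1-\alpha)/(2-\alpha)$, nondecreasing thresholds $c_i\ge1/\pi$, and at most geometric growth of the family. Suppose there is a largest integer $K$ with $\sum_i1/(ic_i^K)=\infty$. For each $q<\alpha$ we construct a persistent closure with SupFDR at most $\alpha$. It eventually certifies every set of linearly many threshold crossings in which no $K$ time points meet more than a fraction $q$ of the windows. Conversely, for $q>\alpha$, no procedure with stopped FDR at most $\alpha$ can almost surely certify, at all large times, linear-size sets in which $K$ time points meet a fraction $q$ of the windows. The converse holds even when the procedure is run on independent all-or-nothing processes.

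Both statements extend to sparse discovery rates and to slowly varying unbounded thresholds for which $K$ grows with time. For regular deterministic delays they give an exact formula for the optimal almost-sure fraction of crossings that can be certified.

## 1 Introduction

A testing programme with no final list of hypotheses must guard against errors at every scale it may reach. Dynamic $e$-closure (de Heide, 2026) provides this protection while the evidence on earlier hypotheses is still changing. Its basic construction merges coordinate $e$-processes $M_i$ into the certificates

$$E_t^S=1+\sum_{i\in S}w_i(M_{i,t}-1),\qquad w_i\ge0,\quad\sum_iw_i\le1.\tag{1.1}$$

Theorem 4.8 of that paper shows that admissible pointwise mergers have no other form if they are coherent under padding by ones. Its Section 4.5 leaves open what can be gained from mergers that use the past of the processes.

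The weight budget is costly. Suppose a constant fraction of the hypotheses is to be rejected, and hypothesis $i$ supplies evidence $c_i$. Then $w_i$ has to be of order $1/(ic_i)$, which leads to the requirement $\sum_i1/(ic_i)<\infty$. Evidence of order $\log i$ is not enough.

We show that this requirement is the first in a sequence of budgets $\sum_i1/(ic_i^k)<\infty$. Which budget is needed depends on how the periods in which the evidence was collected overlap. False discoveries whose periods share a time point can have one common cause. False discoveries with $k$ disjoint periods need $k$ separate rare events. We turn this observation into a dynamic $e$-closure, and prove a matching lower bound for all procedures.

### 1.1 Motivating example: a platform with delayed readouts

Arm $i$ opens at update $i$ and is read out at update $\lceil1.05\,i\rceil$. Each arm succeeds independently with probability $\pi\le0.4$. Its $e$-process is zero from opening until readout and, on success, jumps to $\pi^{-1}(\log(i+2))^\theta$, where $\theta>0$. The analyst requires stopped FDR at most $0.1$ under arbitrary dependence.

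The table gives the supremum of the fractions of completed successes that can be certified, almost surely, at all large times. The entries are derived in Section 5.

| Exponent $\theta$ | $(1,\infty)$ | $(\frac13,1]$ | $(\frac14,\frac13]$ | $(\frac15,\frac14]$ | $(\frac16,\frac15]$ | $(\frac1{11},\frac1{10}]$ |
|---|---|---|---|---|---|---|
| Certificates (1.1), best weights | 1 | 0 | 0 | 0 | 0 | 0 |
| All valid procedures | 1 | 1 | 0.92 | 0.75 | 0.58 | 0.10 |

Thus the critical exponent for certifying nearly all successes can be lowered from $1$ to $1/3$, and no further.

### 1.2 Main contributions

1. **Certificates from disjoint windows.** We prove a moment inequality for the false threshold crossings that remain after those covered by $k-1$ time points are removed. It gives a persistent dynamic closure with finite-sample SupFDR control and an explicit sufficient condition for certification (Theorem 3.4). The delays need not be known or bounded.

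2. **A matching lower bound.** Under the rate conditions of Section 2.3, we locate the asymptotic boundary between large sets that can be certified and those that cannot (Theorem 4.2). The lower bound covers history-dependent and randomized procedures. It applies to every independent all-or-nothing stream with the given crossing probabilities, whatever its delays. The boundary is the same for stopped FDR and SupFDR.

3. **The value of history.** On these streams, every procedure that sees only current values needs the first-order budget to sustain the discovery rate (Corollary 5.1). For regular deterministic delays we compute the optimal almost-sure yield over all procedures (Theorem 5.2).

### 1.3 Related work

Our framework is that of de Heide (2026), which builds on fixed-time $e$-closure (Xu et al., 2025). For a fixed family of arbitrary $e$-values, the admissible mergers are weighted means, allowing weight on the constant one (Wang, 2025). Their closures form a complete class (Sun and Wang, 2026). Online relatives of eBH (Wang and Ramdas, 2022) include e-LOND (Xu and Ramdas, 2024), online eBH (Fischer, Xu and Ramdas, 2024), and the closed and donation procedures of Xu, Fischer and Ramdas (2026). All of these online procedures use summable weights.

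When tests do not overlap and are conditionally valid, alpha-investing can control SupFDR. Xu and Ramdas (2022) show this using the bounds of Katsevich and Ramdas (2020). Fischer and Ramdas (2024) use products of sequential $e$-values in the same setting. For overlapping tests, Zrnic, Ramdas and Jordan (2021) introduce conflict sets and obtain marginal FDR control from conditional validity. The idea that only concurrent tests need to be treated as arbitrarily dependent is theirs. Yao, Sun and Gang (2025) give investing rules for overlapping experiments that control a false selection rate at each decision time.

Tavyrikov, Goeman and de Heide (2026) show that a common filtration reduces the Simes correction for a fixed family. Our question concerns a different cost, that of an unbounded family.

Our certificates restrict the U-statistic mergers of Vovk and Wang (2021) to disjoint windows; see also Vovk and Wang (2024). Lemma 3.2 uses the classical greedy argument for piercing intervals, and its case $k=2$ is the bound of Abbott and Katchalski (1979). We know of no earlier result that relates achievable FDR control to partial piercing, or that identifies the higher-order budgets.

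## 2 Setup and preliminaries

### 2.1 Models and valid procedures

The active family at time $t\ge0$ is $I_t=[n_t]=\{1,\dots,n_t\}$. The numbers $0=n_0<n_1\le n_2\le\cdots$ are deterministic and tend to infinity. Hypothesis $i$ arrives at time $a_i=\min\{t:n_t\ge i\}$.

A *model* consists of a filtration $(\mathcal F_t)$, a family of distributions, null hypotheses $H_i$, and nonnegative adapted processes $M_i$ such that

$$M_{i,t}=1\quad(t<a_i),\qquad\mathbb E_P[M_{i,\tau}]\le1\tag{2.1}$$

for every $P\in H_i$ and every almost surely finite stopping time $\tau$. These are the assumptions under which (1.1) is used in de Heide (2026, Corollary 4.10). Write $\mathcal N(P)=\{i:P\in H_i\}$ and $\operatorname{FDP}_S(R)=|S\cap R|/(|R|\vee1)$. Fix $\alpha\in(0,1)$.

**Definition 2.1 (Valid procedure).** A *procedure* measurably assigns a nonempty family $\mathcal C_t\subseteq2^{I_t}$ to the coordinate paths observed through time $t$. It may also use an independent seed drawn at time zero. It is *valid* if, in every model,

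$$\mathbb E_P\Big[\max_{R\in\mathcal C_\tau}\operatorname{FDP}_{\mathcal N(P)}(R)\Big]\le\alpha$$

for every $P$ and every almost surely finite stopping time $\tau$. Members of $\mathcal C_t$ are called *certified*.

Procedures that report a single set are included. *SupFDR control* is the stronger requirement obtained by taking the supremum over all times inside the expectation.

Suppose that $E^S$ is an $e$-process for $\bigcap_{i\in S}H_i$ for each finite nonempty $S$. The *dynamic closure* of this collection certifies $R\subseteq I_t$ when

$$\operatorname{FDP}_S(R)\le\alpha E_t^S\quad\text{for all nonempty }S\subseteq I_t.$$

**Fact 2.2 (de Heide, 2026, Theorem 3.7).** Suppose each $E^S$ is pathwise nondecreasing, and $E_t^{S\cap I_t}\le E_t^S$ whenever $S\cap I_t\ne\varnothing$. Then the dynamic closure controls SupFDR at level $\alpha$. It is also *persistent*: a certified set stays certified.

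### 2.2 Evidence windows and piercing

Fix deterministic thresholds $c_i>1$, and put

$$T_i=\inf\{t:M_{i,t}\ge c_i\},\qquad A_t=\{i:T_i\le t\},\qquad\mu_n=\sum_{i\le n}\frac1{c_i}.$$

The members of $A_t\subseteq I_t$ are the *crossings* up to time $t$. Let $A_\infty=\bigcup_tA_t$. The *window* of $i\in A_\infty$ is the integer interval $W_i=[a_i,T_i]$. A time *pierces* the windows that contain it.

**Definition 2.3 (Piercing profile).** For finite $R\subseteq A_\infty$, let $\omega_k(R)$ be the largest number of indices in $R$ whose windows can be pierced using at most $k$ times. In particular, $\omega_0(R)=0$.

The profile is nondecreasing in $k$ and in $R$. Moreover,

$$\omega_k(R)\ge\frac k{k'}\,\omega_{k'}(R)\qquad(1\le k\le k').\tag{2.2}$$

To see this, assign each pierced window to one of $k'$ optimal times, and keep the $k$ times with the most windows.

### 2.3 Discovery rates and higher-order budgets

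The following conditions are used from Section 4 onward. They play no role in the validity of our closure.

Let $\pi_i$ be reference crossing probabilities, and define

$$r_n=\sum_{i\le n}\pi_i,\qquad\bar r_t=r_{n_t},\qquad x_i=\pi_ic_i.$$

Thus $\bar r_t$ is the scale of the number of discoveries, and $x_i$ is the threshold normalized by the discovery rate. We assume

$$0<\pi_i\le\bar\pi<\frac{1-\alpha}{2-\alpha},\qquad r_n\to\infty,\qquad1\le x_1\le x_2\le\cdots,\qquad C_0:=\sup_{t\ge1}\frac{\bar r_{t+1}}{\bar r_t}<\infty.\tag{2.3}$$

Put $\beta=(1-2\bar\pi)/(1-\bar\pi)$, so that $\alpha<\beta<1$. The *budget of order $k$* is

$$\Sigma_k=\sum_{i\ge1}\frac{\pi_i}{r_i\,x_i^k}.$$

For constant $\pi_i$, it is a constant multiple of $\sum_i1/(ic_i^k)$. Since $r_n\to\infty$, we always have $\Sigma_0=\infty$. We define an order $K_t$ in two regimes.

- **(F) Finite order.** Some $\Sigma_k$ is finite. Put $K_t=K=\max\{k\ge0:\Sigma_k=\infty\}$.
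- **(G) Growing order.** Here $x_i=\ell(r_i)$ for a nondecreasing unbounded function $\ell\ge1$ with $\ell(2r)/\ell(r)\to1$ and $\log\ell(r)=o(\log\log r)$. For large $t$, put $K_t=\lfloor\log\log\bar r_t/\log\ell(\bar r_t)\rfloor$. Then $K_t\to\infty$.

For example, $x_i\asymp(\log r_i)^\theta$ with $\theta>0$ gives regime (F) with $K=\lfloor1/\theta\rfloor$.

**Definition 2.4 (Independent stream).** An *independent stream* is a law $Q$ of the coordinate paths of the following form. The times $T_i\in\{a_i,a_i+1,\dots\}\cup\{\infty\}$ are independent, $Q(T_i<\infty)=\pi_i$, and

$$M_{i,t}=1\quad(t<a_i),\qquad M_{i,t}=c_i\mathbf1\{T_i\le t\}\quad(t\ge a_i).\tag{2.4}$$

The conditional laws of the finite $T_i$ are arbitrary.

Equation (2.4) is the all-or-nothing process of a sequential test at level $1/c_i$. We use independent streams to measure performance. Validity is still required in every model.

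## 3 Certificates from disjoint windows

### 3.1 What the dormant value implies

Holding a process at one until its arrival restricts how it can depend on earlier data.

**Lemma 3.1 (Conditional validity).** If $P\in H_i$, then $P(T_i<\infty\mid\mathcal F_{a_i-1})\le1/c_i$ almost surely.

*Proof.* Take $G\in\mathcal F_{a_i-1}$ and $t\ge a_i$. Let $\tau=T_i\wedge t$ on $G$, and $\tau=a_i-1$ elsewhere. This is a bounded stopping time, so (2.1) gives

$$1\ge P(G^c)+c_iP(G\cap\{T_i\le t\}).$$

Rearrange and let $t\to\infty$. ∎

### 3.2 A moment inequality for unpierced crossings

For finite $F\subseteq A_\infty$ and $k\ge1$, let $Z_k(F)$ count the $k$-element subsets of $F$ with pairwise disjoint windows. Let

$$u_k(F)=|F|-\omega_{k-1}(F)$$

be the number of windows missed by the best $k-1$ times.

**Lemma 3.2 (Counting disjoint windows).** With $u=u_k(F)$,

$$Z_k(F)\ge\binom{u+k-1}{k}\ge\frac{u^k}{k!}.$$

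*Proof.* Only the first inequality needs an argument. We use induction on $k+|F|$. The cases $k=1$ and $u=0$ are immediate.

Otherwise, choose $i\in F$ with the smallest $T_i$, and let $F'=\{j\in F:a_j>T_i\}$. The time $T_i$ pierces every window of $F\setminus F'$, so $u_{k-1}(F')\ge u$. Also $u_k(F\setminus\{i\})\ge u-1$. Splitting the subsets according to whether they contain $i$ gives

$$Z_k(F)=Z_{k-1}(F')+Z_k(F\setminus\{i\})\ge\binom{u+k-2}{k-1}+\binom{u+k-2}{k}=\binom{u+k-1}{k}.\qquad∎$$

**Proposition 3.3 (Moment inequality).** In any model, for every $P$ and all $N,k\ge1$, the set $F=\mathcal N(P)\cap A_\infty\cap[N]$ satisfies

$$\mathbb E_P[u_k(F)^k]\le k!\,\mathbb E_P[Z_k(F)]\le\mu_N^k.$$

*Proof.* Fix true nulls $i_1<\dots<i_k$. Let $G_l$ be the event that the first $l$ of them have finite, pairwise disjoint windows. Arrival times are ordered as the indices, so for $l\ge2$,

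$$G_l=\big(G_{l-1}\cap\{T_{i_{l-1}}<a_{i_l}\}\big)\cap\{T_{i_l}<\infty\}.$$

The event in parentheses belongs to $\mathcal F_{a_{i_l}-1}$. Repeated use of Lemma 3.1 gives $P(G_k)\le\prod_lc_{i_l}^{-1}$. The sum of these products over increasing $k$-tuples in $[N]$ is at most $\mu_N^k/k!$. The first inequality follows from Lemma 3.2. ∎

For $k=1$ this is the usual bound on the expected number of false crossings. After the best $k-1$ times are accounted for, the same bound holds in $L^k$.

### 3.3 The closure

Choose $\eta\in(0,1)$ and weights $w_{N,k}\ge0$ with $\sum_{N,k\ge1}w_{N,k}\le1$. Define

$$E_t^S=1-\eta+\eta\sum_{N,k\ge1}w_{N,k}\,\frac{k!\,Z_k(S\cap A_t\cap[N])}{\mu_N^k}\tag{3.1}$$

and

$$b_k(n)=\Big(\eta\sum_{N\ge n}w_{N,k}\,\mu_N^{-k}\Big)^{-1/k}\in(0,\infty].\tag{3.2}$$

For finite $S$, the sum in (3.1) is finite, because $Z_k$ vanishes for $k>|S|$ and $\mu_N\ge1/c_1$.

**Theorem 3.4 (Disjoint-window closure).** In every model, the dynamic closure of (3.1) is persistent and controls SupFDR at level $\alpha$. At time $t$ it certifies every $R\subseteq A_t$ such that, for some $k\ge1$,

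$$\omega_{k-1}(R)+b_k(n_t)\le(1-\eta)\alpha|R|.\tag{3.3}$$

*Proof.* The process $E^S$ is adapted and nondecreasing. If $S\subseteq\mathcal N(P)$, Proposition 3.3 gives $\mathbb E_P[\sup_tE_t^S]\le1$, so it is an $e$-process. Since $A_t\subseteq I_t$, we have $E_t^S=E_t^{S\cap I_t}$. Fact 2.2 gives the first assertion.

Now assume (3.3) and fix $S\subseteq I_t$. Put $b=b_k(n_t)$ and $y=u_k(S\cap R)/b$. Keep only the terms of (3.1) with this $k$ and with $N\ge n_t$. Lemma 3.2 then gives $E_t^S\ge1-\eta+y^k$. Because $\max(1,y)\le1+y^k$,

$$\begin{aligned}|S\cap R|&=\omega_{k-1}(S\cap R)+by\le\big(\omega_{k-1}(R)+b\big)(1+y^k)\\&\le\alpha|R|(1-\eta)(1+y^k)\le\alpha|R|\,E_t^S.\qquad∎\end{aligned}$$

Both $R$ and $k$ may be chosen after seeing the data. A larger $k$ charges more of $R$ to overlap, but the weights then enter (3.2) only through a $k$th root.

**Remark 3.5 (Computation).** Times $s_1<\dots<s_k$ pierce exactly $\sum_l|\{i\in R:s_{l-1}<a_i\le s_l\le T_i\}|$ windows, where $s_0=0$. It suffices to choose the times among the right endpoints. Dynamic programming therefore computes $\omega_k(R)$ in time polynomial in $|R|$.

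## 4 The boundary for arbitrary procedures

For a procedure $\mathcal C$, write $\mathcal C_t^+=\{R\cap A_t:R\in\mathcal C_t\}$. We state the lower bounds for $\mathcal C_t^+$, so they also cover procedures that enlarge their sets with hypotheses that have not crossed.

### 4.1 Hiding common shocks in independent data

**Lemma 4.1 (Masking).** Assume (2.3). Let $\mathcal C$ be valid and let $Q$ be an independent stream. Fix $\varepsilon\in(0,1)$, $q\in(0,\beta]$, and times $0=t_0<t_1<\cdots$ with $\bar r_{t_{j-1}}\le\varepsilon\bar r_{t_j}$. Put $m_j=n_{t_j}$. Let $k_j=O(\log\bar r_{t_j})$ be positive integers with

$$\sum_{j\ge1}\Big(\frac{\varepsilon}{2e\,x_{m_j}}\Big)^{k_j}=\infty.\tag{4.1}$$

Let $G_j$ be the event that some $R\in\mathcal C_{t_j}^+$ has $\omega_{k_j}(R)\ge q|R|+4\varepsilon\bar r_{t_j}$. Then

$$Q(G_j\text{ occurs for all large }j)\le\alpha/q.$$

*Proof idea.* We draw the null set at random and place rare shocks at random times. Without a shock, only false hypotheses cross. A shock suppresses these crossings among the hypotheses it affects, and lets true nulls cross at exactly the same rate. The observed paths then have law $Q$ and are independent of the shocks. By (4.1), shocks eventually hit the times at which a certified set is most concentrated, and we stop at that scale. Appendix A.1 contains the construction.

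### 4.2 The piercing law

**Theorem 4.2 (Piercing law).** Assume (2.3) and either (F) or (G).

(a) For every $q\in(0,\alpha)$, one can choose $\eta$ and the weights in (3.1) so that the following holds. For every $\gamma>0$ there is a deterministic time after which, on every path, the closure certifies all $R\subseteq A_t$ with

$$|R|\ge\gamma\bar r_t\quad\text{and}\quad\omega_{K_t}(R)\le q|R|.$$

(b) For every valid procedure, every independent stream $Q$, every $q\in(\alpha,\beta]$ and every $\gamma>0$,

$$Q\Big(\text{for all large }t,\text{ some }R\in\mathcal C_t^+\text{ has }|R|\ge\gamma\bar r_t\text{ and }\omega_{K_t}(R)\ge q|R|\Big)\le\frac\alpha q<1.$$

*Proof idea.* In regime (F), convergence of $\Sigma_{K+1}$ provides weights with $b_{K+1}(n)=o(r_n)$. Only the piercing term in (3.3) then matters. Divergence of $\Sigma_K$ gives (4.1) with $k_j=K$. In regime (G), we use orders slightly above and slightly below $K_t$, and compare them by (2.2). See Appendices A.2 and A.3.

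The closure in (a) does not depend on the delay distributions, whereas the procedure in (b) may be designed for the particular stream $Q$. Knowledge of the delays therefore does not move the boundary. Neither does weakening SupFDR to stopped FDR, or giving up persistence.

**Remark 4.3 (Scope of the converse).** The bound in (b) cannot in general be replaced by zero. A valid procedure may use its seed to report all crossings with probability $\alpha$, and nothing otherwise.

If $T_i\in\{a_i,\infty\}$, hypotheses arrive in batches together with their evidence. Then $\omega_k(R)$ is the sum of the $k$ largest batch contributions to $R$. In this case the null coordinates constructed in Appendix A.1 are test supermartingales. Part (b) then holds even for procedures that are valid only for such inputs.

## 5 The value of history

### 5.1 Procedures based on current values

Call a procedure *memoryless* if $\mathcal C_t$ depends only on $t$, the seed, and the current vector $(M_{i,t})_{i\in I_t}$. Every closure of pointwise mergers is memoryless.

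**Corollary 5.1 (Memoryless procedures need the first budget).** Assume (2.3) and $\Sigma_1=\infty$. For every valid memoryless procedure and every independent stream $Q$,

$$Q\Big(\liminf_{t\to\infty}\max_{R\in\mathcal C_t^+}\frac{|R|}{\bar r_t}>0\Big)\le\frac\alpha\beta.$$

*Proof idea.* At the times $t_j$, such a procedure cannot distinguish $Q$ from a stream whose crossings have all been postponed to those times. For the postponed stream, one time pierces most windows. Appendix A.4 applies Lemma 4.1 to it.

Unlike the rigidity theorem for (1.1), this statement assumes no admissibility, coherence or merger structure. It holds even for streams without delays.

### 5.2 Exact optimal yield

Say that a procedure *attains yield $\gamma$* on $Q$ if

$$\liminf_{t\to\infty}\max_{R\in\mathcal C_t^+}\frac{|R|}{|A_t|\vee1}\ge\gamma\qquad Q\text{-almost surely}.$$

Let $\Gamma(Q)$ be the supremum of the yields attained by valid procedures.

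**Theorem 5.2 (Optimal yield).** Assume (2.3), either (F) or (G), and $n_t=t$. Let $Q$ be the independent stream with $T_i\in\{D_i,\infty\}$, where the readout times $D_i$ are deterministic and nondecreasing. Suppose

$$K_i\log(r_{D_i}/r_i)\longrightarrow h\in(0,\infty).$$

Then

$$\Gamma(Q)=1\wedge\inf_{y\in\mathcal Y}\frac{e^{-hy}}{1-\alpha y},\tag{5.1}$$

where $\mathcal Y=[1,1/\alpha)\cap K^{-1}\mathbb Z$ in regime (F), and $\mathcal Y=[1,1/\alpha)$ in regime (G). Every smaller yield is attained by a closure from Theorem 3.4.

*Proof idea.* About $yK_t$ times pierce all but a fraction $e^{-hy}$ of the crossings. Any large set of crossings therefore has a large piercing profile, and Theorem 4.2(b) applies. To attain the bound, we divide the crossings into layers one window long and cap the number selected from each layer. Appendix A.5 gives both arguments.

By concavity of $y\mapsto1-e^{-hy}$, the optimal yield is one exactly when $1-e^{-h}\le\alpha$. In regime (G) with $h\ge\alpha/(1-\alpha)$, the minimum in (5.1) is at $y=1/\alpha-1/h$, and

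$$\Gamma(Q)=\frac h\alpha\,e^{1-h/\alpha}.$$

**Example 5.3 (The platform revisited).** In Section 1.1, $K=\lfloor1/\theta\rfloor$. For $K\ge1$ we have $h=K\log1.05$. Since $1-1.05^{-2}<0.1$, the optimal yield is one for $K=1,2$. For $K\ge3$, write $y=L/K$. Comparison of consecutive terms shows that the minimum is attained at $L=10K-20$, so

$$\Gamma(Q)=\frac K2\,1.05^{\,20-10K}.$$

For $\theta\le1$, Corollary 5.1 shows that (1.1) attains no positive yield. For $\theta>1$, choose positive weights in (1.1) with $iw_ic_i\to\infty$. Almost surely, for large $t$, every $i\in A_t$ satisfies $w_ic_i\ge1/(\alpha|A_t|)$. Hence (1.1) certifies $A_t$.

## 6 Discussion

A single weight budget pays for the possibility that all false evidence at a given scale has one cause. Current values cannot exclude this possibility, but crossing times can. In regime (F), $K$ suitably placed shocks can occur at infinitely many scales, while $K+1$ shocks are rare enough to be paid for from a finite budget. A large rejection set must therefore keep its FDP below $\alpha$ even if all windows through any $K$ times belong to true nulls. Theorem 4.2 shows that, with any fixed margin, this is also sufficient.

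### 6.1 Limitations

The dormant value in (2.1) is a real assumption. It holds for test supermartingales started on arrival, including those in the shared-control model of de Heide (2026). It can fail when a new test reuses earlier data.

The matching bounds concern sets of order $\bar r_t$ that are certified at all large times. They do not determine finite-horizon power, expected yield, or the boundary case $q=\alpha$. They also require regime (F) or (G). Finally, we use one threshold per hypothesis, and the converse is proved on all-or-nothing paths. Paths that reveal evidence gradually may allow further gains.

### 6.2 Future work

A version with several thresholds per hypothesis would assign nested windows to each discovery. It would be useful to know whether a weighted piercing profile describes the boundary in that setting. A second question is how to choose the weights in (3.1) for programmes of moderate size.

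## References

Abbott, H. L. and Katchalski, M. (1979). A Turán type problem for interval graphs. *Discrete Mathematics* 25, 85–88.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

de Heide, R. (2026). Dynamic $e$-closure for online hypotheses with any-time-valid evidence: closure principles and projective mergers. arXiv:2608.09927.

Fischer, L. and Ramdas, A. (2024). Admissible online closed testing must employ e-values. arXiv:2407.15733.

Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48, 3465–3487.

Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

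Tavyrikov, Y., Goeman, J. J. and de Heide, R. (2026). E-processes in a common filtration: a dependence structure for merging p-values. arXiv:2612.26661.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49, 1736–1754.

Vovk, V. and Wang, R. (2024). Merging sequential e-values via martingales. *Electronic Journal of Statistics* 18, 1185–1205.

Wang, R. (2025). The only admissible way of merging arbitrary e-values. *Biometrika* 112, asaf020.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society B* 84, 822–852.

Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. *Mathematical and Scientific Machine Learning*, PMLR 145, 955–986.

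Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. *AISTATS*. arXiv:2311.06412.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

Yao, Z., Sun, W. and Gang, B. (2025). Safe, always-valid alpha-investing rules for doubly sequential online inference. arXiv:2512.12244.

Zrnic, T., Ramdas, A. and Jordan, M. I. (2021). Asynchronous online testing of multiple hypotheses. *Journal of Machine Learning Research* 22(33), 1–39.

## A Complete proofs of the main results

### A.1 Proof of Lemma 4.1: Masking

Represent $Q$ by independent variables $\xi_i\sim\operatorname{Bernoulli}(\pi_i)$ and finite times $D_i\ge a_i$. Set $T_i=D_i$ if $\xi_i=1$, and $T_i=\infty$ otherwise. To shorten notation, $D$ denotes the sequence $(D_i)$ together with the procedure's seed. *Epoch $j$* consists of the indices $m_{j-1}<i\le m_j$.

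**Step 1: A grid for each epoch.** Fix $j$, and put $\Delta_j=\varepsilon\bar r_{t_j}/k_j$. For integers $l\ge0$, let

$$g_l=\max\{i\ge0:r_i\le l\Delta_j\},\qquad r_0=0.$$

The *grid* consists of the positive numbers among the $g_l$ with $1\le l\le k_j/\varepsilon$. It lies in $[m_j]$. The *cells* are the index intervals $(g_l,g_{l+1}]$ with $0\le l\le k_j/\varepsilon$. The sum of the $\pi_i$ over a cell is at most $\Delta_j+1$.

Call epoch $j$ *regular* if $A_{t_j}$ has at most $2\Delta_j$ elements in each cell and at most $2\varepsilon\bar r_{t_j}$ elements in $[m_{j-1}]$. Chebyshev's inequality, applied to the corresponding sums of the $\xi_i$, bounds the probability of irregularity by $O(k_j^2/\bar r_{t_j})$. This is summable, because $k_j=O(\log\bar r_{t_j})$ and $\bar r_{t_j}$ grows at least geometrically. Hence, $Q$-almost surely, all large epochs are regular.

A *layout* is a subset of the grid with at most $k_j$ elements. If the grid has $d\le k_j/\varepsilon$ points, the number of layouts is

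$$\sum_{l\le k_j}\binom dl\le\varepsilon^{-k_j}(1+\varepsilon)^d\le(e/\varepsilon)^{k_j}.\tag{A.1}$$

**Step 2: The model.** Draw $D$ as under $Q$. Independently for each epoch, draw a uniform layout $\Lambda_j$. Give each $g\in\Lambda_j$ an independent coin with success probability $1/(2x_{m_j})$, to be revealed at time $a_g$.

For $i$ in epoch $j$, let $g$ be the smallest point of $\Lambda_j$ with $g\ge i$. If this point exists and $a_g\le D_i$, *attach* $i$ to its coin, and let $B_i$ be the value of that coin. Otherwise put $B_i=0$. An attached coin is revealed during $[a_i,D_i]$.

For $S\subseteq\mathbb N$, define a distribution $P_S$ by drawing further independent variables $Y_i\sim\operatorname{Bernoulli}(\pi_i/(1-\pi_i))$ and setting

$$\xi_i=\begin{cases}B_iY_i,&i\in S,\\1-B_i,&i\notin S.\end{cases}$$

Define $T_i$ from $(D_i,\xi_i)$ as before, and $M_i$ by (2.4). Let $\mathcal F_t$ be generated by $D$, all layouts, the coins revealed by time $t$, and the variables $\xi_i\mathbf1\{D_i\le t\}$. Put $H_i=\{P_S:i\in S\}$. The event $\{B_i=0,\xi_i=1\}$ has positive $P_S$-probability exactly when $i\notin S$. Thus different sets give different laws, and $\mathcal N(P_S)=S$.

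**Step 3: The model satisfies (2.1).** Let $i\in S$. Under $P_S$, the generators of $\mathcal F_{a_i-1}$ are functions of $D$, the layouts, the coins revealed before $a_i$, and the $Y_{i'}$ with $i'\ne i$. The attachment of $i$ is determined by $D$ and the layouts, and its coin is not revealed before $a_i$. Therefore

$$P_S(\xi_i=1\mid\mathcal F_{a_i-1})\le\frac1{2x_{m_j}}\cdot\frac{\pi_i}{1-\pi_i}\le\frac{\pi_i}{x_i}=\frac1{c_i}.$$

For any almost surely finite stopping time,

$$M_{i,\tau}\le\mathbf1\{\tau<a_i\}+c_i\xi_i\mathbf1\{\tau\ge a_i\}.$$

Since $\{\tau\ge a_i\}\in\mathcal F_{a_i-1}$, the expectation is at most one. If $D_i=a_i$, the process moves only at time $a_i$, and the conditional bound shows that it is a test supermartingale.

**Step 4: The mixture.** Draw $S$ at random, including each $i$ independently with probability $1-\pi_i$, and then sample from $P_S$. Call the joint law $\bar P$.

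Given $D$, the layouts and all coins, the pairs $(\mathbf1\{i\in S\},\xi_i)$ are independent. Each $\xi_i$ is $\operatorname{Bernoulli}(\pi_i)$, whatever the value of $B_i$. Consequently, under $\bar P$ the paths have law $Q$, and $(D,\xi)$ is independent of the layouts and coins.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all coins. Bayes' rule gives the following probabilities.

| Case | $\bar P(i\in S\mid\mathcal G_t)$ |
|---|---|
| $D_i>t$ | $1-\pi_i$ |
| $D_i\le t,\ \xi_i=0,\ B_i=0$ | $1$ |
| $D_i\le t,\ \xi_i=0,\ B_i=1$ | $(1-2\pi_i)/(1-\pi_i)$ |
| $D_i\le t,\ \xi_i=1,\ B_i=1$ | $1$ |

Thus every index outside $A_t$ is null with conditional probability at least $\beta$. Every index in $A_t$ with $B_i=1$ is null.

**Step 5: Hitting a certified set.** On $G_j$, choose $R_j\in\mathcal C_{t_j}$ such that $R_j^+=R_j\cap A_{t_j}$ witnesses the event. Choose at most $k_j$ times $s\le t_j$ that attain $\omega_{k_j}(R_j^+)$. Both choices are from finite sets, and we break ties in a fixed order.

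For each chosen time put $l(s)=\lfloor\bar r_s/\Delta_j\rfloor$, so that

$$g_{l(s)}\le n_s\le g_{l(s)+1}.$$

The positive numbers among the $g_{l(s)}$ form a layout $\Lambda_j^*$. Let $U_j$ be the event that $G_j$ occurs, epoch $j$ is regular, $\Lambda_j=\Lambda_j^*$, and all coins of $\Lambda_j$ succeed. Then $U_j\in\mathcal F_{t_j}$.

On $U_j$, consider the pierced members of $R_j^+$. Discard those in $[m_{j-1}]$ and those in the cells $(g_{l(s)},g_{l(s)+1}]$. By regularity, this removes at most

$$2\varepsilon\bar r_{t_j}+2k_j\Delta_j=4\varepsilon\bar r_{t_j}$$

indices, so at least $q|R_j^+|$ remain.

Let $i$ be a remaining index, pierced by $s$. It lies in epoch $j$. It satisfies $i\le n_s$ and was not discarded, so $i\le g_{l(s)}$. The first layout point $g\ge i$ therefore exists and is at most $n_s$. Hence $a_g\le s\le D_i$, so $i$ is attached and $B_i=1$. Step 4 now gives, on $U_j$,

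$$\mathbb E_{\bar P}[\operatorname{FDP}_S(R_j)\mid\mathcal G_{t_j}]\ge\frac{q|R_j^+|+\beta|R_j\setminus R_j^+|}{|R_j|}\ge q.\tag{A.2}$$

Here $R_j$ is nonempty by the definition of $G_j$.

**Step 6: Stopping.** The event $G_j$, the regularity of epoch $j$, and $\Lambda_j^*$ are determined by $(D,\xi)$. By Step 4, the events $U_j$ are conditionally independent given $(D,\xi)$. If $G_j$ occurs and epoch $j$ is regular, (A.1) gives

$$\bar P(U_j\mid D,\xi)\ge\Big(\frac\varepsilon{2e\,x_{m_j}}\Big)^{k_j}.$$

Condition (4.1) and Step 1 therefore imply

$$\bar P\Big(\bigcup_jU_j\Big)\ge Q(G_j\text{ occurs for all large }j).$$

Let $\tau_J$ be the first $t_j$ with $j\le J$ at which $U_j$ occurs, or $t_J$ if there is none. This is a bounded stopping time, and its definition does not involve $S$. Validity under each $P_S$, averaged over $S$, and (A.2) give

$$\alpha\ge\mathbb E_{\bar P}\Big[\max_{R\in\mathcal C_{\tau_J}}\operatorname{FDP}_S(R)\Big]\ge q\,\bar P\Big(\bigcup_{j\le J}U_j\Big).$$

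Let $J\to\infty$. ∎

### A.2 Proof of Theorem 4.2(a): Certification

Choose $\eta,\delta\in(0,1)$ with $(1+\delta)q<(1-\eta)\alpha$. Let $J_n=\{N>n:r_N\le2r_n\}$. Then $\sum_{N\in J_n}\pi_N\ge r_n-1$. Recall that $\mu_N=\sum_{i\le N}\pi_i/x_i$.

**Regime (F).** Put $k=K+1$ and $f_N=(\pi_N/r_N)(\mu_N/r_N)^k$. Integral comparison gives $\sum_{N\ge i}\pi_N/r_N^2\le2/r_i$. By Jensen's inequality,

$$\sum_Nf_N\le\sum_N\frac{\pi_N}{r_N^2}\sum_{i\le N}\frac{\pi_i}{x_i^k}\le2\Sigma_k<\infty.$$

Hence there is a positive nondecreasing sequence $\psi_N\to\infty$ with $\sum_N\psi_Nf_N\le1$. Set $w_{N,k}=\psi_Nf_N$ for this $k$, and set all other weights to zero. Then

$$\sum_{N\ge n}w_{N,k}\mu_N^{-k}\ge\sum_{N\in J_n}\frac{\psi_N\pi_N}{r_N^{k+1}}\ge\frac{\psi_n(r_n-1)}{(2r_n)^{k+1}}.$$

It follows that $b_k(n)=O(r_n\psi_n^{-1/k})=o(r_n)$.

**Regime (G).** For $r_N\ge16$, put

$$w_{N,k}=\frac{\kappa\,\pi_N}{k^2\,r_N\log r_N\,(\log\log r_N)^2},$$

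and set the other weights to zero. By integral comparison, their sum is at most one for small $\kappa>0$.

Since $x_i$ is nondecreasing, $\mu_N/r_N$ is nonincreasing. Thus $\mu_N\le2\mu_n$ on $J_n$. Restricting (3.2) to $J_n$ gives, uniformly for $k\le\log\log r_n$,

$$b_k(n)\le2\mu_n(\log r_n)^{(1+o(1))/k}.$$

The function $\ell$ is slowly varying. Karamata's theorem (Bingham, Goldie and Teugels, 1987, Proposition 1.5.8) gives the asymptotic equivalence in

$$\mu_n\le\int_0^{r_n}\frac{ds}{\ell(s)}\sim\frac{r_n}{\ell(r_n)}.$$

Take $k=\lceil(1+\delta)K_t\rceil$, which is at most $\log\log\bar r_t$ for large $t$. Then

$$b_k(n_t)\le(2+o(1))\,\bar r_t\,\ell(\bar r_t)^{-1+1/(1+\delta)+o(1)}=o(\bar r_t).$$

**Conclusion.** In both regimes $k-1\le(1+\delta)K_t$. By monotonicity and (2.2), every set in the statement satisfies

$$\omega_{k-1}(R)+b_k(n_t)\le\Big((1+\delta)q+\frac{b_k(n_t)}{\gamma\bar r_t}\Big)|R|.$$

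The factor on the right is deterministic and is eventually below $(1-\eta)\alpha$. Theorem 3.4 applies. ∎

### A.3 Proof of Theorem 4.2(b): The converse

If $K=0$ in regime (F), the event is empty. Exclude this case, and assume without loss of generality that $\gamma\le1$. Fix $\delta\in(0,1/2)$ and put $\varepsilon=\delta q\gamma/4$.

Let $t_1=1$, and let $t_{j+1}$ be the first time with $\bar r_{t_{j+1}}\ge\bar r_{t_j}/\varepsilon$. By (2.3),

$$\bar r_{t_{j+1}}\le(C_0/\varepsilon)\,\bar r_{t_j}.$$

Since $\pi_i/r_i\le\log(r_i/r_{i-1})$ for $i\ge2$, every fixed $k$ satisfies

$$\sum_{m_j<i\le m_{j+1}}\frac{\pi_i}{r_ix_i^k}\le\frac{\log(C_0/\varepsilon)}{x_{m_j}^k}.\tag{A.3}$$

In regime (F), take $k_j=K$. Then $\Sigma_K=\infty$ and (A.3) give (4.1).

In regime (G), take $k_j=\lceil(1-\delta)K_{t_j}\rceil$ for large $j$, and $k_j=1$ before that. We have $x_{m_j}\to\infty$ and $\log\bar r_{t_j}=O(j)$. Hence, for large $j$,

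$$k_j\log(2e\,x_{m_j}/\varepsilon)=(1-\delta+o(1))\log\log\bar r_{t_j}\le\log j.$$

The terms of (4.1) are eventually at least $1/j$, so the series diverges.

On the event in the theorem, for all large $j$ some $R\in\mathcal C_{t_j}^+$ satisfies, by (2.2),

$$\omega_{k_j}(R)\ge(1-\delta)q|R|\ge(1-2\delta)q|R|+4\varepsilon\bar r_{t_j}.$$

Lemma 4.1 bounds the probability by $\alpha/((1-2\delta)q)$. Let $\delta\downarrow0$. ∎

### A.4 Proof of Corollary 5.1: Memoryless procedures

Fix $\gamma\in(0,1]$, put $\varepsilon=(1-\beta)\gamma/6$, and define $t_j$ as in Appendix A.3. By (A.3) and $\Sigma_1=\infty$, condition (4.1) holds with $k_j=1$.

Replace each finite $T_i$ by the first $t_j\ge T_i$. This gives another independent stream with the same $\pi_i$. The two streams have identical current values at every $t_j$. With the same seed, they therefore have identical families $\mathcal C_{t_j}^+$.

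In the new stream, $t_j$ pierces the window of every $i\in A_{t_j}$ with $i>m_{j-1}$, because such an index arrives after $t_{j-1}$. By Step 1 of Appendix A.1, almost surely there are at most $2\varepsilon\bar r_{t_j}$ other crossings for all large $j$. Every $R\subseteq A_{t_j}$ with $|R|\ge\gamma\bar r_{t_j}$ then satisfies

$$\omega_1(R)\ge|R|-2\varepsilon\bar r_{t_j}\ge\beta|R|+4\varepsilon\bar r_{t_j}.$$

Apply Lemma 4.1 to the new stream with $q=\beta$. The probability that $\mathcal C_{t_j}^+$ contains such a set for all large $j$ is at most $\alpha/\beta$. Let $\gamma\downarrow0$. ∎

### A.5 Proof of Theorem 5.2: Optimal yield

For large $t$, put

$$m=\max\{i:D_i\le t\},\qquad z_i=r_i/r_m,\qquad\rho=e^{h/K_t}.$$

All three depend on $t$. We have $A_t=A_\infty\cap[m]$ and $r_m\le r_t\le r_{D_{m+1}}=O(r_m)$.

For fixed $\varepsilon>0$, the ratio $K_i/K_t$ tends to one uniformly over $z_i\in[\varepsilon,1]$. This is trivial in regime (F) and follows from slow variation in regime (G). Hence

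$$r_{D_i}/r_i=\rho^{1+o(1)}\qquad\text{uniformly over }z_i\in[\varepsilon,1].\tag{A.4}$$

Since $\sum_i\pi_i/r_i^{4/3}<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma give $|A_\infty\cap[n]|=r_n+O(r_n^{2/3})$ almost surely. We work on this event. Uniformly over intervals $J\subseteq(0,1]$, with $|J|$ denoting length,

$$|\{i\in A_t:z_i\in J\}|=r_m|J|+O(r_m^{2/3}).\tag{A.5}$$

**Upper bound.** Suppose a valid procedure attains a yield $\gamma>e^{-hy}/(1-\alpha y)$ for some $y\in\mathcal Y$. For small $\delta>0$,

$$q_1:=\frac1y\Big(1-\frac{e^{-(1-\delta)hy}}\gamma\Big)>\alpha.$$

Put $L=\lceil yK_t\rceil$. In both regimes $L/K_t\to y$. For $0\le l<L$, let $s_l$ be the largest index with $z_{s_l}\le\rho^{-(1-\delta)l}$. Suppose

$$\rho^{-(1-\delta)(l+1)}<z_i\le\rho^{-(1-\delta)l}.$$

Then $i\le s_l$. For large $t$, (A.4) also gives $r_{s_l}\le\rho^{1-\delta}r_i\le r_{D_i}$, so $s_l\le D_i$. Thus these $L$ times pierce every crossing in $A_t$ with $z_i>e^{-(1-\delta)hy}$.

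By (2.2) and (A.5), every $R\subseteq A_t$ satisfies

$$\omega_{K_t}(R)\ge\frac{K_t}L\Big(|R|-\big(e^{-(1-\delta)hy}+o(1)\big)r_m\Big).$$

A largest member $R_t$ of $\mathcal C_t^+$ has $|R_t|\ge(\gamma-o(1))r_m$. Therefore $\liminf_t\omega_{K_t}(R_t)/|R_t|\ge q_1$ almost surely. Since $r_m\asymp\bar r_t$, this contradicts Theorem 4.2(b) for any $q\in(\alpha,q_1\wedge\beta)$.

**Attainment.** Fix $\gamma>0$ strictly below the right side of (5.1). Divide $(0,1]$ into the layers $(\rho^{-l-1},\rho^{-l}]$, $l\ge0$, of lengths $\sigma_l=(1-\rho^{-1})\rho^{-l}$. Choose $v>0$ so that the numbers $v_l=\min(v,\sigma_l)$ sum to $\gamma$. Let $\phi=v_l/\sigma_l$ on layer $l$, and $\phi=0$ outside $(0,1]$.

Go through $A_t$ in increasing order. Put $i$ in $R_t$ whenever adding $\phi(z_i)$ increases the integer part of the running sum of these values. The function $\phi$ is monotone on $(0,1]$ and takes values in $[0,1]$. Summation by parts and (A.5) therefore give, uniformly over intervals $J$,

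$$|\{i\in R_t:z_i\in J\}|=r_m\int_J\phi+O(r_m^{2/3}).\tag{A.6}$$

In particular, $|R_t|/|A_t|\to\gamma$.

Let $U$ be a union of at most $K_t$ intervals of the form $(z/\rho,z]$. Each such interval contains at most one point of any geometric progression with ratio $\rho$. Since $v_l$ is nonincreasing,

$$\int_U\phi=\frac1{1-\rho^{-1}}\int_{1/\rho}^1\sum_{l\ge0}v_l\,\mathbf1\{z\rho^{-l}\in U\}\,dz\le\sum_{l<K_t}v_l.\tag{A.7}$$

By (A.4), the crossings with $z_i\ge\varepsilon$ that are pierced by a time $s\le t$ have $z_i\in[z_s\rho^{-1-o(1)},z_s]$. This interval exceeds $(z_s/\rho,z_s]$ by length $o(1/K_t)$, uniformly in $s$. Also $K_t=o(r_m^{1/3})$. Combining (A.6) and (A.7), and then letting $\varepsilon\downarrow0$, gives

$$\frac{\omega_{K_t}(R_t)}{r_m}\le\sum_{l<K_t}v_l+o(1).$$

Let $L$ be the larger of $K_t$ and the number of layers with $\sigma_l>v$. The layers from $L$ onward are uncapped, so $\sum_{l<L}v_l=\gamma-\rho^{-L}$. Either $L=K_t$, or all terms of this sum are equal. In both cases,

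$$\sum_{l<K_t}v_l=\frac{\gamma-e^{-hy}}y,\qquad y=L/K_t\ge1.$$

Let $q_0$ be the supremum of $(\gamma-e^{-hy})/(\gamma y)$ over $y\ge1$, with $y$ restricted to $K^{-1}\mathbb Z$ in regime (F). Each value is strictly below $\alpha$. This is immediate for $y\ge1/\alpha$, and follows from the choice of $\gamma$ for $y<1/\alpha$. The function is continuous on a closed set and tends to zero at infinity, so $q_0<\alpha$.

We have shown that $\limsup_t\omega_{K_t}(R_t)/|R_t|\le q_0$ and $|R_t|\asymp\bar r_t$ almost surely. Theorem 4.2(a), applied with any $q\in(q_0,\alpha)$, gives a closure that certifies $R_t$ for all large $t$. This closure attains yield $\gamma$. ∎
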